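# On the Minimum Size of Reduced Semidefinite Programs for Second Order Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Natarajan and Teo compute the mean–covariance bound on the expected value of a random linear maximum by a semidefinite program over the quadratic hull of the feasible region. We study how much smaller their programs can become when this hull is replaced by a semidefinite representable relaxation that does not depend on the moments. Size means the total order of the conic constraints. For the expected range of $n$ random variables, size $5n+2$ suffices for an approximation ratio of $\sqrt2$. Every fixed smaller ratio requires size $\Omega(n^2)$, which is the order of the exact program. For the clique problem on any bipartite graph with edge set $\mathcal E$, the theta body has ratio at most $2$, and every fixed smaller ratio requires size $\Omega(|\mathcal E|)$. The same threshold holds for the worst-case shortfall of pairs of newsvendor products. These results follow from a dichotomy, without logarithmic losses, for the positive semidefinite rank of pattern matrices of functions of two variables.

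**Keywords** Moment bounds · Extended formulations · Positive semidefinite rank · Expected range

## 1 Introduction

Let $\mathcal X\subset\Re_n$ be finite and let $\Pi\succeq\mu\mu'$. The second order moment bound is
$$Z^*(\mu,\Pi)=\sup\Big\{E\big(\max_{z\in\mathcal X}\tilde c'z\big)\ \Big|\ E(\tilde c)=\mu,\ E(\tilde c\tilde c')=\Pi\Big\}.$$
For a set $\mathcal R$ of pairs $(x,X)$, consider the program
$$Z_{\mathcal R}(\mu,\Pi)=\sup\left\{\operatorname{trace}(Y)\ \middle|\ \begin{pmatrix}\Pi&\mu&Y'\\ \mu'&1&x'\\ Y&x&X\end{pmatrix}\succeq0,\ (x,X)\in\mathcal R\right\}.\tag{1}$$
Natarajan and Teo [13, Theorem 2] proved that $Z^*=Z_{\mathcal Q}$, where
$$\mathcal Q=\operatorname{conv}\{(z,zz')\mid z\in\mathcal X\}$$
is the *quadratic hull*. Any $\mathcal R\supseteq\mathcal Q$ therefore gives an upper bound on $Z^*$.

Their programs for the range, for bipartite cliques and for the newsvendor all use one matrix of order $2n+1$, together with a few linear inequalities for each relevant pair of indices. A matrix inequality of order $n$ has about $n^2/2$ entries, so one might hope to absorb these inequalities into a few more matrices, at a small loss of accuracy. We determine the loss that this forces. The paper is organized as follows.

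(a) Section 2 reviews earlier formulations and lower bounds.

(b) Section 3 proves the main theorem. Fix a nonnegative function $f$ of two variables over a finite alphabet. If $f$ is a table of squared Euclidean distances, its pattern matrix on a bipartite graph has positive semidefinite rank at most a constant times the number of vertices. Otherwise the rank has the order of the number of edges.

(c) Section 4 treats bipartite cliques and pairs of newsvendor products. Ratio $2$ needs no inequalities beyond the matrix in (1). Any fixed smaller ratio needs size proportional to the number of pairs.

(d) Section 5 treats the range. For fixed $\kappa\ge1$, the least size of a program (1) with ratio $\kappa$ is $\Theta(n^2)$ if $\kappa<\sqrt2$, and $\Theta(n)$ if $\kappa\ge\sqrt2$.

The lower bounds are unconditional. They allow arbitrary auxiliary variables and assume no symmetry. They concern programs of the form (1) in which $\mathcal R$ is chosen before the moments are given.

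### 1.1 Terminology and Notation

We write $[k]=\{1,\dots,k\}$, $A\cdot B=\operatorname{trace}(A'B)$ and $\|A\|=\sqrt{A\cdot A}$. The positive semidefinite (psd) matrices of order $r$ form the cone $\mathcal S_r^+$. The identity matrix is $I$, the unit vectors are $e_i$, and $G^\dagger$ is the pseudoinverse of $G$. Logarithms are natural.

A *relaxation of size $r$* is a set $\mathcal R\supseteq\mathcal Q$ that is the projection of a set defined by linear equations and by linear matrix inequalities whose orders sum to $r$. A scalar inequality has order one. The corresponding program (1) has *size* $r+2n+1$. We count orders because every program (1) already has $\Omega(n^2)$ scalar variables.

The program has *ratio $\kappa$* on a family of moments if $Z_{\mathcal R}\le\kappa Z^*$ on that family. If no family is named, all moments are meant.

The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $A_\alpha\cdot B_\beta$ with $A_\alpha,B_\beta\in\mathcal S_r^+$.

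## 2 Literature Review

### 2.1 Formulations of Moment Bounds

The programs of Boyle and Lin [3] and Mishra et al. [12] use one matrix of order $n+1$ for each point of $\mathcal X$. Natarajan and Teo [13] reduced the size to $|\mathcal X|+2n+1$. For the range, this lowers the number of variables from $O(n^4)$ to $O(n^2)$ and the size from $O(n^3)$ to $O(n^2)$. They also proposed relaxing $\mathcal Q$ by valid inequalities, such as the reformulation-linearization (RLT) inequalities of the Boolean quadric polytope [15]. They applied this relaxation to the newsvendor model of Hanasusanto et al. [7]. Padmanabhan, Natarajan and Murthy [16] developed related programs for partially known correlations.

### 2.2 Lower Bounds on Semidefinite Formulations

The size of a semidefinite formulation is governed by the psd rank of a slack matrix [5, 6]. The closest earlier lower bound is due to Lee, Raghavendra and Steurer [11, Theorem 1.8]. They consider a nonnegative function $f$ on $\{0,1\}^m$ of sum-of-squares degree $d+2$. Its pattern matrix has entries $f(u_S)$, for $u\in\{0,1\}^n$ and $|S|=m$. They place its psd rank between $\Omega((n/\log n)^{d/4})$ and $1+n^{1+d/2}$.

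For two variables and degree four, these bounds are $\Omega(\sqrt{n/\log n})$ and $1+n^2$. Corollary 1 below shows that the upper bound has the right order. Recent work [4, 9, 14] obtains exponential lower bounds for constraint satisfaction and matching. Our question lies at the other end of the scale, where linear size must be separated from quadratic size. We know of no earlier bound of the exact order in this setting.

The proof borrows three familiar devices: the log-determinant potential [10], ridge regularization as used for leverage scores [1], and conditioning on a random set of variables under a bounded potential [2, 17].

## 3 Main Results

### 3.1 Factorizations of Pattern Matrices

**Definition 1** Let $\mathcal D_k$ be the set of functions on $[k]^2$ of the form $f(a,b)=\|p_a-q_b\|^2$, where $p_1,\dots,p_k,q_1,\dots,q_k$ are points of a Euclidean space.

The cone $\mathcal D_k$ is closed. Indeed, we may take the points in $\Re_{2k}$ with $q_1=0$, and they are then bounded whenever $f$ is.

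The following estimate is used twice in the proof of the main theorem.

**Lemma 1** *Let $w_1,\dots,w_m$ be independent and uniform on a set of $s$ elements. Let $P(w)\succeq I$ be symmetric matrices, and put $P_l=E(P\mid w_1,\dots,w_l)$. Then*
$$\sum_{l=1}^mE\big\|P_{l-1}^{-1/2}(P_l-P_{l-1})P_{l-1}^{-1/2}\big\|^2\le2s\log\det P_0 .$$

*Proof:* Call the matrix inside the norm $W_l$. Its conditional mean given $w_1,\dots,w_{l-1}$ is zero. Since $0\prec P_l\preceq sP_{l-1}$, its eigenvalues lie in $(-1,s-1]$. On this interval,
$$t-\log(1+t)=\int_0^t\frac{\tau}{1+\tau}\,d\tau\ge\frac{t^2}{2s}.$$
Hence
$$E\log\det P_l-E\log\det P_{l-1}=E\log\det(I+W_l)\le-\frac{E\|W_l\|^2}{2s}.$$
Sum over $l$ and use $\log\det P_m\ge0$. □

**Theorem 1** *Let $f:[k]^2\to[0,1]$. Consider a bipartite graph with sides $\mathcal U,\mathcal V$ and a nonempty edge set $\mathcal E$. Suppose that matrices $A(u,v),B_{ij}\in\mathcal S_r^+$ satisfy*
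$$A(u,v)\cdot B_{ij}=f(u_i,v_j)\qquad\forall u\in[k]^{\mathcal U},\ v\in[k]^{\mathcal V},\ (i,j)\in\mathcal E.\tag{2}$$
*If $\delta=r/|\mathcal E|\in(0,1]$, then some member of $\mathcal D_k$ differs from $f$ by at most*
$$C_k\big(\delta\log(1+1/\delta)\big)^{1/4}$$
*in every entry, where $C_k$ depends only on $k$.*

The proof splits the factor of an edge $(i,j)$ into two parts. One part is nearly unaffected by $v_j$, because $r$ is small. The other has inner products that are nearly unaffected by $u_i$. Comparing the splittings for $u_i=a$, for $u_i=a'$ and for their mixture then produces the Euclidean structure.

*Proof:* Put $\ell=\log(1+1/\delta)$ and $\lambda=(\delta\ell)^{-1/2}$.

**Step 1: Normalization.** Let $u$ and $v$ be independent and uniform. If $EA=0$, then $f=0$ and there is nothing to prove. Otherwise compress all matrices to the range of $EA$, which contains the range of every $A(u,v)$. After a congruence on the $A(u,v)$ and the inverse congruence on the $B_{ij}$, we may assume that $EA=I$, of order at most $r$.

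Set $M=A+\delta I$. Since $\operatorname{trace}(B_{ij})=Ef$, we have
$$M(u,v)\cdot B_{ij}=g(u_i,v_j),\qquad g=f+\delta Ef,\qquad 0\le g\le2.$$

Generate each $u_i$ in two stages. First draw $\theta_i$ uniformly from $[k]^2$, and then let $u_i$ be one of the two entries of $\theta_i$, chosen by a fair coin. Order $\mathcal V$ arbitrarily. For $S\subseteq\mathcal U$, $j\in\mathcal V$ and $b\in[k]$, define
$$M_b=E(M\mid\theta_S,\ v_{<j},\ v_j=b),\qquad \bar M=\frac1k\sum_bM_b,\qquad \Delta_b=\bar M^{-1/2}(M_b-\bar M)\bar M^{-1/2}.$$
These matrices depend on $S,j,\theta_S$ and $v_{<j}$. We display their arguments only when needed.

For each $j$ of degree $d_j\ge1$, let $L$ be the block row formed by the matrices $B_{ij}^{1/2}$, with $i$ ranging over the neighbors of $j$. Let $T_i$ select the block of $i$, so that $LT_i=B_{ij}^{1/2}$ and $\sum_iT_iT_i'=I$. Put
$$\Gamma_b=L'M_bL,\qquad\bar\Gamma=L'\bar ML,\qquad H_i=(\lambda I+\bar\Gamma)^{-1}\bar\Gamma T_i.$$
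Since $g\le2$, we have $\operatorname{trace}(\Gamma_b)\le2d_j$.

**Step 2: The effect of $v_j$.** Fix $S$ and $\theta_S$, and apply Lemma 1 to $E(M\mid\theta_S,v)/\delta$ as a function of $v$. Then average over $\theta_S$. Concavity of $\log\det$ and $EM=(1+\delta)I$ give
$$\sum_j\sum_bE\|\Delta_b\|^2\le2k^2r\ell.$$
For $(i,j)\in\mathcal E$, define
$$\xi_{ij}(S)=\sum_b\big\|\Delta_b\bar M^{1/2}L(T_i-H_i)\big\|^2.$$
We have $T_i-H_i=\lambda(\lambda I+\bar\Gamma)^{-1}T_i$. The singular values of $\lambda\bar M^{1/2}L(\lambda I+\bar\Gamma)^{-1}$ have the form $\lambda\sqrt\gamma/(\lambda+\gamma)$, where $\gamma$ is an eigenvalue of $\bar\Gamma$. They are therefore at most $\sqrt\lambda/2$. Using $\sum_iT_iT_i'=I$, we obtain, for every fixed $S$,
$$\sum_{(i,j)\in\mathcal E}E\,\xi_{ij}(S)\le\frac\lambda4\sum_j\sum_bE\|\Delta_b\|^2\le\frac{k^2\lambda r\ell}{2}.\tag{3}$$

**Step 3: The effect of $\theta_i$.** For $(i,j)\in\mathcal E$ and $S\ni i$, let $N_b=\lambda I+\Gamma_b(S\setminus\{i\})$, and define
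$$\zeta_{ij}(S)=\sum_b\big\|N_b^{-1/2}\big(\Gamma_b(S)-\Gamma_b(S\setminus\{i\})\big)N_b^{-1/2}\big\|^2.$$
Take any ordering of $\mathcal U$, and let $S_i$ be its initial segment ending at $i$. Fix $j,v_{<j}$ and $b$. Apply Lemma 1, with $s=k^2$, to $I+\Gamma_b(\mathcal U)/\lambda$ as a function of $\theta$, revealed in this order. Here
$$\log\det P_0\le\operatorname{trace}(P_0-I)\le2d_j/\lambda.$$
Summing over $b$ and $j$ gives
$$\sum_{(i,j)\in\mathcal E}E\,\zeta_{ij}(S_i)\le\frac{4k^3|\mathcal E|}{\lambda}.\tag{4}$$

**Step 4: Choice of an edge.** Choose $(i,j)$ uniformly from $\mathcal E$, and independently choose $\rho$ uniformly from $[1/2,1]$. Let $S$ contain $i$, and let it contain each other element of $\mathcal U$ independently with probability $\rho$.

Given $\rho$ and the edge, $S$ is a binomial random set conditioned on the event $i\in S$. This event has probability at least $1/2$. Hence (3) gives $E\xi_{ij}(S)\le k^2\lambda\delta\ell$.

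We may also generate $S$ by ordering $\mathcal U$ according to independent uniform times in $[0,1]$, conditioning the time of $i$ to exceed $1/2$, and taking $S=S_i$. Hence (4) gives $E\zeta_{ij}(S)\le8k^3/\lambda$.

The two expectations sum to at most $9k^3(\delta\ell)^{1/2}$. The variable $\theta_i$ is uniform on $k^2$ values and independent of the edge, of $S$, of $v$ and of the other coordinates of $\theta$. We can therefore fix all of the latter so that
$$\xi_{ij}(S)+\zeta_{ij}(S)\le\epsilon^2:=9k^5(\delta\ell)^{1/2}\quad\text{for every value of }\theta_i.\tag{5}$$
We may assume $\epsilon\le1/2$, since otherwise $0\in\mathcal D_k$ is close enough to $f$.

**Step 5: Comparison of the values of $\theta_i$.** A superscript $t\in[k]^2$ denotes the value of a matrix when $\theta_i=t$, and we abbreviate $(a,a)$ to $a$. A superscript $0$ means that $S$ is replaced by $S\setminus\{i\}$. Write
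$$T=T_i,\qquad H^t=H_i^t,\qquad D_b=\Gamma_b-\bar\Gamma,\qquad Q[F,F_1]=\operatorname{trace}(F'QF_1).$$
By construction,
$$\Gamma_b^a[T,T]=g(a,b),\qquad D_b^{(a,a')}=\tfrac12\big(D_b^a+D_b^{a'}\big).\tag{6}$$
Since $\bar\Gamma(\lambda I+\bar\Gamma)^{-1}\bar\Gamma\preceq\bar\Gamma$, we also have
$$(\lambda I+\bar\Gamma^t)[H^t,H^t]\le\bar\Gamma^t[T,T]\le2.\tag{7}$$

The bound on $\zeta_{ij}$ in (5) gives
$$-\epsilon N_b\preceq\Gamma_b^t-\Gamma_b^0\preceq\epsilon N_b.$$
Let $\bar N=\lambda I+\bar\Gamma^0$ be the average of the $N_b$. Averaging over $b$ gives $\frac12\bar N\preceq\lambda I+\bar\Gamma^t\preceq\frac32\bar N$. Together with (7) and $N_b\preceq k\bar N$, this yields, for all $s,t\in[k]^2$,
$$\bar N[H^s,H^s]\le4,\qquad\bar\Gamma^t[H^s,H^s]\le6,\qquad N_b[H^s,H^s]\le4k.$$
Let $\approx$ denote equality up to $\epsilon$ times a constant depending only on $k$. By the Cauchy–Schwarz inequality,
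$$\Gamma_b^t[H^s,H^{s'}]\approx\Gamma_b^0[H^s,H^{s'}]\qquad\forall s,s',t,b.\tag{8}$$
The same then holds with $\bar\Gamma$ or $D_b$ in place of $\Gamma_b$.

Next, $D_b=L'\bar M^{1/2}\Delta_b\bar M^{1/2}L$, so the bound on $\xi_{ij}$ in (5) gives
$$\big|D_b^t[T-H^t,F]\big|\le\epsilon\,\bar\Gamma^t[F,F]^{1/2}.$$
Take $F=H^s$ and $F=T$, and use (8). We obtain
$$D_b^t[T,H^s]\approx D_b^0[H^t,H^s],\qquad D_b^t[T,T]\approx D_b^0[H^t,H^t].\tag{9}$$

Now let $t=(a,a')$ and $\hat H=(H^a+H^{a'})/2$. The first relation in (9), together with (6), shows that
$$D_b^0[H^t,H^s]\approx D_b^0[\hat H,H^s]\qquad\forall s.$$
Using this for $s=t$, and then for $s=a$ and $s=a'$, gives
$$D_b^0[H^t,H^t]\approx D_b^0[\hat H,H^t]\approx D_b^0[\hat H,\hat H].$$
The second relation in (9), together with (6), gives
$$D_b^0[H^t,H^t]\approx\tfrac12\big(D_b^0[H^a,H^a]+D_b^0[H^{a'},H^{a'}]\big).$$
Subtracting the last two displays yields
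$$R_b(a,a'):=D_b^0[H^a-H^{a'},H^a-H^{a'}]\approx0\qquad\forall a,a',b.\tag{10}$$

**Step 6: Construction of the points.** Define the psd matrices $K_b(a,a')=\Gamma_b^0[H^a,H^{a'}]$ of order $k$. Put
$$c_a=\bar\Gamma^a[T,T]-\bar\Gamma^a[H^a,H^a],$$
which is nonnegative by (7). Relations (6), (8) and (9) give
$$g(a,b)=\bar\Gamma^a[T,T]+D_b^a[T,T]\approx c_a+K_b(a,a).\tag{11}$$

Let $\gamma=k\max_{a,a',b}|R_b(a,a')|$, so that $\gamma\approx0$ by (10). The matrix $K_b+\frac12R_b+\gamma I$ is psd, so it is the Gram matrix of $k$ points of $\Re_k$. Since $R_b$ has zero diagonal, the squared distance between the points with indices $a\ne a'$ is
$$\bar\Gamma^0[H^a-H^{a'},H^a-H^{a'}]+2\gamma.$$
This does not depend on $b$. For each $b$, a rigid motion therefore carries these points onto one fixed configuration $p_1,\dots,p_k$. Let $q_b$ be the image of the origin under this motion. Then
$$\|p_a-q_b\|^2=K_b(a,a)+\gamma.$$
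Append the coordinate $\sqrt{c_a}$ to $p_a$ and the coordinate $0$ to $q_b$. By (11), the resulting member of $\mathcal D_k$ is within $O_k(\epsilon)$ of $g$. Finally, $|g-f|\le\delta\le\epsilon$. □

**Corollary 1** *Fix a nonnegative function $f$ on $[k]^2$. For a bipartite graph with at least one edge, let $r$ be the psd rank of the matrix with entries $f(u_i,v_j)$, indexed as in (2).*

*(a) If $f\in\mathcal D_k$, then $r\le k(|\mathcal U|+|\mathcal V|)$.*

*(b) If $f\notin\mathcal D_k$, then $c(f)|\mathcal E|\le r\le k^2|\mathcal E|$, where $c(f)>0$ does not depend on the graph.*

*Proof:* For (a), let $\psi$ list the indicators of the events $u_i=a$ and $v_j=b$. Then $p_{u_i}-q_{v_j}=F_{ij}\psi$ for a fixed matrix $F_{ij}$. Take $A=\psi\psi'$ and $B_{ij}=F_{ij}'F_{ij}$.

The upper bound in (b) uses diagonal matrices with one entry for each edge and each pair $(a,b)$. For the lower bound, scale $f$ into $[0,1]$. It has positive distance from the closed cone $\mathcal D_k$, so Theorem 1 bounds $r/|\mathcal E|$ away from zero. □

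Two inequalities will certify that a function lies outside $\mathcal D_k$. For $k=2$, with alphabet $\{0,1\}$, the triangle inequality shows that every $f\in\mathcal D_2$ satisfies
$$\sqrt{f(1,1)}\le\sqrt{f(1,0)}+\sqrt{f(0,0)}+\sqrt{f(0,1)}.\tag{12}$$
For general $k$, every $f\in\mathcal D_k$ satisfies
$$\frac1k\sum_af(a,a)\le\frac2{k^2}\sum_{a,b}f(a,b).\tag{13}$$
To see this, let $\bar p,\bar q$ be the two centroids, and let $\sigma_p^2,\sigma_q^2$ be the mean squared distances of the points from their centroids. The left side of (13) is at most $\|\bar p-\bar q\|^2+2\sigma_p^2+2\sigma_q^2$. The right side equals $2(\|\bar p-\bar q\|^2+\sigma_p^2+\sigma_q^2)$.

### 3.2 From Moment Bounds to Factorizations

Write $\mathcal R^+=\{(x,X)\in\mathcal R\mid X\succeq xx'\}$. A good moment bound forces this set to satisfy weakened forms of convex quadratic inequalities that are valid on $\mathcal X$.

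**Lemma 2** *Let $\kappa\ge1$ and $G\succeq0$, and suppose that $z'Gz\le h'z+h_0$ for all $z\in\mathcal X$. Given $(x,X)\in\mathcal R^+$, set*
$$\mu=\frac2\kappa Gx-h,\qquad\Pi=\mu\mu'+\frac4{\kappa^2}G(X-xx')G.$$
*If $Z_{\mathcal R}(\mu,\Pi)\le\kappa Z^*(\mu,\Pi)$, then $G\cdot X\le\kappa h'x+\kappa^2h_0$.*

*Proof:* Let $\tilde w$ have mean $x$ and second moment matrix $X$. The vector $\tilde c=2G\tilde w/\kappa-h$ has moments $(\mu,\Pi)$, and $Y=E(\tilde w\tilde c')$ is feasible in (1). Hence
$$Z_{\mathcal R}(\mu,\Pi)\ge\frac2\kappa G\cdot X-h'x.$$
Now let $\tilde c$ be any random vector with these moments. The second moment matrix of $\tilde c+h$ is $4GXG/\kappa^2$, so $\tilde c+h$ lies in the range of $G$ almost surely. For every $z\in\mathcal X$,
$$\tilde c'z\le\tfrac14(\tilde c+h)'G^\dagger(\tilde c+h)+z'Gz-h'z\le\tfrac14(\tilde c+h)'G^\dagger(\tilde c+h)+h_0.$$
Maximizing over $z$ and taking expectations gives $Z^*(\mu,\Pi)\le G\cdot X/\kappa^2+h_0$. Substitute both estimates into the hypothesis and rearrange. □

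The next lemma is the standard factorization argument of [5, 6].

**Lemma 3** *Suppose that program (1) has size $s$. Let $\mathcal T$ be the intersection of $\mathcal R^+$ with an affine subspace. Take finitely many points $y_\beta\in\mathcal T$ and affine functions $\phi_\alpha$ that are nonnegative on $\mathcal T$. Then the matrix $(\phi_\alpha(y_\beta))$ has psd rank at most $s$.*

*Proof:* The set $\mathcal T$ is the projection of a set described by equations and one matrix inequality $\Lambda(y,w)\succeq0$ of order $s-n$. Restrict to the affine hull of the feasible pairs $(y,w)$, and compress $\Lambda$ to its range at a relative interior point. The inequality is then strictly feasible.

By semidefinite duality, $\phi_\alpha(y)=A_\alpha\cdot\Lambda(y,w)+a_\alpha$ on this hull, for some $A_\alpha\succeq0$ and $a_\alpha\ge0$. Evaluating at lifts of the $y_\beta$ gives a factorization of order at most $s-n+1\le s$. □

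## 4 Lower Bounds for Integer Programs

### 4.1 Cliques in Bipartite Graphs

Let $\mathcal X$ consist of the incidence vectors of all cliques, including the empty one, of a bipartite graph with $n$ vertices and edge set $\mathcal E$. Listing these points as in [13] gives an exact program of size $|\mathcal E|+3n+2$. The theta body relaxation imposes $X_{ii}=x_i$ for all vertices and $X_{ij}=0$ for all distinct nonadjacent vertices. Its matrix inequality is implied by the one in (1), so the resulting program has size $2n+1$.

**Theorem 2** *For every bipartite graph, the theta body program has ratio $2$. For each $\kappa\in[1,2)$ there is a constant $c_\kappa>0$, independent of the graph, such that every program (1) with ratio $\kappa$ has size at least $c_\kappa|\mathcal E|$.*

*Proof:*

**Step 1: Upper bound.** Let $(x,X,Y)$ be feasible, and let $P$ be the coordinate projection onto one side of the graph. Then
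$$PXP=\operatorname{Diag}(Px)\succeq(Px)(Px)'.$$
Thus $Px$ is nonnegative and its entries sum to at most one, so $(Px,PXP)\in\mathcal Q$. By congruence, $(Px,PXP,PY)$ is feasible in the exact program. Hence $\operatorname{trace}(PY)\le Z^*$. Add these inequalities for the two sides.

**Step 2: Lower bound.** For binary vectors $u,v$ on the two sides, put
$$w=(u,-v),\qquad G=ww',\qquad h=(u,v),\qquad h_0=0.$$
A clique contains at most one vertex from each side, so $z'Gz\le h'z$ on $\mathcal X$. By Lemma 2, $\kappa h'x-G\cdot X\ge0$ on $\mathcal R^+$. At the point of $\mathcal Q$ given by the edge $(i,j)$, this function equals $f(u_i,v_j)$, where
$$f(a,b)=\kappa(a+b)-(a-b)^2.\tag{14}$$
For this $f$, inequality (12) reads $\sqrt{2\kappa}\le2\sqrt{\kappa-1}$, which fails when $\kappa<2$. Apply Lemma 3 and Corollary 1(b). □

### 4.2 RLT Inequalities and the Newsvendor

Let $\mathcal X=\{0,1\}^n$. Then $Z^*$ is the worst-case value of $E\sum_i\tilde c_i^+$. This is the shortfall term of the newsvendor model at fixed order quantities. We say that the moments are *supported on* $\{i,j\}$ if $\Pi_{ll}=0$ for every other index $l$.

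Fix any set $\mathcal E$ of pairs of products. The Shor relaxation imposes only $X_{ii}=x_i$. The RLT relaxation on $\mathcal E$ adds
$$\max(0,x_i+x_j-1)\le X_{ij}\le\min(x_i,x_j)\qquad\forall\{i,j\}\in\mathcal E,$$
and its program has size $4|\mathcal E|+2n+1$. The relaxation in [13] takes all pairs.

**Theorem 3** *Consider the family of moments supported on some pair in $\mathcal E$.*

*(a) On this family, the Shor program has ratio $2$ and the RLT program is exact.*

*(b) For $\kappa\in[1,2)$, every program (1) with ratio $\kappa$ on this family has size $\Omega_\kappa(|\mathcal E|)$.*

*(c) The Shor program implies $X_{ij}\ge-1/8$. For $t\in[0,1/8)$, every program (1) for which $X_{ij}\ge-t$ holds on $\mathcal R^+$ for all $\{i,j\}\in\mathcal E$ has size $\Omega_t(|\mathcal E|)$.*

*Proof:* For (a), the support condition forces $Y_{ll}=0$ for $l\notin\{i,j\}$. In the Shor program, projection onto one coordinate maps feasible points into $\mathcal Q$. As in Theorem 2, this gives $Y_{ii}\le Z^*$ and $Y_{jj}\le Z^*$.

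In the RLT program, the four inequalities say that the joint probabilities of two bits are nonnegative. Projection onto $\{i,j\}$ therefore maps feasible points into $\mathcal Q$, and $Y_{ii}+Y_{jj}\le Z^*$.

For (b) and (c), pass to a bipartite subgraph containing at least half of $\mathcal E$. For (b), apply Lemma 2 with
$$G=(e_i-e_j)(e_i-e_j)',\qquad h=e_i+e_j,\qquad h_0=0.$$
The moments in that lemma are supported on $\{i,j\}$. The resulting inequality has slack $f(z_i,z_j)$ at $z\in\{0,1\}^n$, with $f$ as in (14). Lemma 3 and Corollary 1(b) give the bound.

For (c), linearizing $(z_i+z_j-\frac12)^2\ge0$ gives $2X_{ij}+\frac14\ge0$. The slack of $X_{ij}\ge-t$ is $z_iz_j+t$. For this function, (12) reads $\sqrt{1+t}\le3\sqrt t$, which fails when $t<1/8$. The same two results apply. □

## 5 Range of Random Variables

The range $\max_i\tilde c_i-\min_i\tilde c_i$ corresponds to $\mathcal X=\{e_i-e_j\mid i,j\in[n]\}$. The exact program in [13] has one nonnegative variable for each best–worst pair, and has size $n^2+2n+1$.

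### 5.1 A Formulation of Linear Size

We keep only the distribution $\beta$ of the best index and the distribution $\omega$ of the worst. Let $\mathcal R$ consist of the pairs $(x,X)$ for which there are probability vectors $\beta,\omega$ with
$$x=\beta-\omega,\qquad\begin{pmatrix}1&(\beta+\omega)'\\ \beta+\omega&2\operatorname{Diag}(\beta+\omega)-X\end{pmatrix}\succeq0.\tag{15}$$
The constant in the next result is the familiar one from Jung's comparison of diameter and circumradius [8].

**Proposition 1** *The set (15) is a relaxation. Its program has size $5n+2$ and ratio $\sqrt2$.*

*Proof:* For $z=e_i-e_j$, take $\beta=e_i$ and $\omega=e_j$. Then
$$2\operatorname{Diag}(\beta+\omega)-zz'=(\beta+\omega)(\beta+\omega)',$$
so $\mathcal R\supseteq\mathcal Q$. The size is $(2n+1)+(n+1)+2n$.

Let $(x,X,Y)$ be feasible. Put $\hat Y=Y-x\mu'$ and
$$C=\operatorname{Diag}(\beta)-\beta\beta'+\operatorname{Diag}(\omega)-\omega\omega'.$$
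Constraint (15) is equivalent to $X-xx'\preceq2C$. Taking a Schur complement in (1) and rescaling gives
$$\begin{pmatrix}\Pi-\mu\mu'&\hat Y'/\sqrt2\\ \hat Y/\sqrt2&C\end{pmatrix}\succeq0.$$
If $i$ and $j$ are drawn independently from $\beta$ and $\omega$, then $e_i-e_j$ has mean $x$ and covariance $C$. Since $\mathcal X=-\mathcal X$, both triples
$$(\pm x,\ C+xx',\ \hat Y/\sqrt2\pm x\mu')$$
are feasible in the exact program. Hence
$$Z^*\ge|\mu'x|+\operatorname{trace}(\hat Y)/\sqrt2\ge\operatorname{trace}(Y)/\sqrt2.\qquad\square$$

### 5.2 The Threshold

**Theorem 4** *For each $\kappa\in[1,\sqrt2)$ there is a constant $c_\kappa>0$ such that, for all $n\ge2$, every program (1) for the range with ratio $\kappa$ has size at least $c_\kappa n^2$. This holds even if the ratio is required only for $\mu=0$ and $\Pi\succ0$.*

*Proof:* We first extend the hypothesis to singular $\Pi$. For $\tau>0$,
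$$Z_{\mathcal R}(0,\Pi)\le Z_{\mathcal R}(0,\Pi+\tau I)\le\kappa Z^*(0,\Pi+\tau I).$$
Optimal solutions of the exact programs stay bounded as $\tau\downarrow0$, and their limit points are feasible at $\tau=0$. Thus $Z_{\mathcal R}(0,\Pi)\le\kappa Z^*(0,\Pi)$ for every $\Pi\succeq0$.

Choose $k$ with $\kappa^2<2-2/k$. Split $[n]$ into sets $\mathcal U$ and $\mathcal V$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. A pair $(u,v)$ colors $[n]$ with $k$ colors. Let $G_{lm}=1/2$ if $l$ and $m$ have the same color, and $G_{lm}=0$ otherwise. Then $G\succeq0$. Moreover, $(e_l-e_m)'G(e_l-e_m)$ equals one if the two colors differ, and zero otherwise.

Apply Lemma 2 with $h=0$ and $h_0=1$ to the points of $\mathcal T=\mathcal R^+\cap\{x=0\}$. The moments in the lemma then have $\mu=0$, so $\kappa^2-G\cdot X\ge0$ on $\mathcal T$.

Because $\mathcal X=-\mathcal X$, the set $\mathcal T$ contains $(0,(e_i-e_j)(e_i-e_j)')$ for all $i\in\mathcal U$ and $j\in\mathcal V$. The slack at this point is $f(u_i,v_j)$, where
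$$f(a,b)=\kappa^2-\mathbf 1\{a\ne b\}.$$
For this function, (13) reads $\kappa^2\le2(\kappa^2-1+1/k)$, which fails by the choice of $k$. Lemma 3 and Corollary 1(b), applied to the complete bipartite graph, show that the size is at least $c(f)\lfloor n^2/4\rfloor$. □

Proposition 1, Theorem 4 and the exact program of [13] together prove statement (d) of the introduction.

### 5.3 Application to Random Walks and Best-Worst Choice

The map from the steps of a walk to its partial sums is invertible. Theorem 4 therefore applies to the random walk bound of [13] when a single relaxation must handle every covariance matrix of the steps. It makes no assertion about uncorrelated steps alone.

In the best–worst choice model of [13], Proposition 1 shows that $2n$ marginal probabilities suffice to approximate the moment bound on the utility difference within $\sqrt2$. Among programs (1), any fixed improvement of this factor requires the same order of size as listing all joint best–worst probabilities.

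## 6 Conclusions

The Natarajan–Teo programs for the range and for bipartite cliques have optimal size, up to constant factors, among programs based on a fixed relaxation of the quadratic hull. They remain optimal for every fixed ratio below $\sqrt2$ and $2$ respectively. At those two ratios, linear size becomes possible. The RLT inequalities for pairs of newsvendor products are optimal in the same sense.

Our results do not cover formulations of a different shape from (1), or relaxations selected after the moments are known, and they are not bounds on running time. We also leave open whether Theorem 1 extends to functions of more than two variables.
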